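# The Exact Value of Feedback in CNN-Based Sparse-View CT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least mean-square error that convolutional neural networks (CNNs) can attain in sparse-view computed tomography (CT) when they may consult the forward model $T$ times. The case $T=0$ is post-processing of the filtered backprojection, while $T\ge1$ covers CNN-based projected gradient descent and unrolled networks. The scanner is the deterministic Radon transform with $V$ equispaced views. The image is a locally stationary random field that is $n$ pixels wide, and $n\to\infty$ with $V/n$ and the networks fixed.

The optimal error is given by an explicit recursion that involves only Gaussian denoising and the geometry of streaks. A corrected projected gradient descent attains it, and no network with $T$ feedback steps does better.

It follows that feedback changes the order of the number of views. For sparse random images with a fraction $d$ of nonzero pixels, $O(nd\log(\mathrm e/d))$ views suffice with feedback, which is optimal up to the logarithm. Post-processing CNNs need at least a constant times $n\sqrt d$ views.

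## I. Introduction

Acquiring fewer views is a direct way to lower the dose of a CT scan. The image $x$ must then be estimated from a noisy version of $\mathbf Hx$, where $\mathbf H$ is a Radon transform with too few angles. Three families of algorithms address this task, and they are understood to very different degrees.

*1) Classical Algorithms:* The filtered backprojection (FBP) is linear, and its streaks have a precise geometric description [3]. Avoiding them takes a number of views comparable to the width $n$ of the image.

*2) Iterative Algorithms:* Experiments show that sparsity-promoting methods recover images from far fewer views, with a sharp dependence on the fraction of nonzero pixels [4]. The guarantees of [5] use random angles and a number of views proportional to the *number* of nonzero coefficients. They therefore do not reach this regime.

*3) Learning-Based Algorithms:* A direct method applies a CNN to the FBP [2]. Gupta *et al.* [1] argued that such a network needs feedback from the measurements, and placed it inside a relaxed projected gradient descent (RPGD). Later experiments agree: post-processing failed to recover simple phantoms [6], whereas an unrolled network recovered such images almost exactly [7].

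These experiments leave the main questions open. Is the advantage of feedback intrinsic, or would a better direct CNN remove it? How large is it? Which feedback rule is the best one?

### A. Contribution

We answer these questions in the limit of large images.

- We compute the optimal error over all convolutional networks with $T$ feedback steps, for every $T$, sampling ratio, and positive noise level (Theorem 2).
- We show that a corrected projected gradient descent attains this error. Its CNNs are Gaussian denoisers that can be trained one at a time.
- We convert any bound on the error spectrum of a white-noise denoiser into a sufficient number of views (Theorem 3).
- We prove a quadratic gap, up to a logarithm, between the sampling ratios needed with and without feedback (Theorem 4 and Corollary 1).

### B. Roadmap for the Paper

Section II defines the model and describes how streaks propagate through CNNs. Section III gives the algorithm and the main theorem. Section IV derives the number of views. The main theorem is proved in the Appendix, and the other statements in the supplementary material.

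### C. Related and Prior Work

Our recursion is a state evolution in the sense of approximate message passing [8]. The removal of the mean Jacobian and the update $1/v=1/e-1/\sigma$ come from orthogonal and vector message passing [9], [10]. Proving optimality by reduction to a message-passing scheme is the strategy of [11], [12]. The link between denoising risk and undersampling is due to [13]. All these works concern random matrices.

State evolution has been extended to randomly signed matrices [14], and to deterministic delocalized matrices with entrywise nonlinearities [15]. In those results the matrix behaves like a rotation-invariant one. The Radon transform does not, since its noise depends on both position and frequency. Message passing was applied to CT in [16], and a colored state evolution was observed for randomly sampled MRI in [17]. The best local estimator for a finite training set is studied in [18]. We know of no earlier exact error formula or optimality theorem for nonlinear iterative reconstruction from equispaced sparse views.

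Our proofs use Stefanov's expansion of the FBP into unitary operators [3]. They also adapt the contraction criterion for Gaussian limits [19] and the idea of bounding sums over graphs by operator norms [20].

## II. Theoretical Framework

### A. Notation

The field of view is $\Omega=\{s\in\mathbb R^2:|s|<1/2\}$. The frequency domain is $Q=[-\pi,\pi]^2$, with $d\omega$ normalized to mass one. Pixel $i\in\mathbb Z^2$ occupies the cell $(i+[0,1)^2)/n$, and $i(s)=\lfloor ns\rfloor$. Let $\Lambda$ be the set of pixels whose cells lie in $\Omega$, and let $\mathbf P$ be the restriction to $\Lambda$. Images vanish outside $\Lambda$, and

$$\|u\|_n^2=n^{-2}\,\mathbb E\sum_i|u_i|^2 .$$

For $m\in L_2(\Omega)$, the image $\bar m$ consists of the cell averages of $m$. Constants $C$, and the word "bounded", are uniform in $n$.

For matrices, we set $[\![\mathbf B]\!]=n^{-1}\|\mathbf B\|_{\rm F}$ and write $\mathbf B\simeq\mathbf B'$ if $[\![\mathbf B-\mathbf B']\!]\to0$. For $b\in L_2(\mathbb R^2\times Q)$, let $\check b(s,a)=\int b(s,\omega)\mathrm e^{\mathrm j\omega\cdot a}d\omega$. The space-varying filter $\mathrm{Op}(b)$ has as its $(i,i-a)$ entry the average of $\check b(\cdot,a)$ over cell $i$. Thus $[\![\mathrm{Op}(b)]\!]\le\|b\|_2$. Functions on $\Omega\times Q$ are extended by zero.

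Our stationary fields on $\mathbb Z^2$ are square-integrable, shift-covariant functions of i.i.d. fields. They have cross-spectra defined by

$$\mathrm{Cov}(Y_a,Y'_0)=\int S_{Y,Y'}(\omega)\,\mathrm e^{\mathrm j\omega\cdot a}d\omega,$$

and $S_Y=S_{Y,Y}$. Convergence of fields in $L_2$ implies convergence of spectra in $L_1$. We write $b*Y$ for filtering with frequency response $b$. Means play no role in spectra and are removed before an infinite filter is applied.

### B. Images and Measurements

Let $w$ be an i.i.d. standard Gaussian field, and let $\Gamma$ be measurable with $\int_\Omega\mathbb E\,\Gamma(s,w)^2ds<\infty$. The *texture* at location $s$ is the stationary field $X_i=\Gamma(s,w_{i+\cdot})$. The pixel value $x_i$ is the average of $X_i$ over $s$ in cell $i$. This model includes i.i.d. pixels with any law of finite variance, filtered sparse processes, and outputs of convolutional generators. The statistics may vary from region to region.

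The scanner measures the Radon transform of the band-limited interpolant of $x$ in the directions $\theta_l=(\cos\frac{\pi l}V,\sin\frac{\pi l}V)$, for $0\le l<V$. We assume that $V/n\to\nu\in(0,\infty)$. By the Fourier-slice theorem, the scanner observes the Fourier transform $\hat x$ on the support of the measure $\mu_n$ given by

$$\int g\,d\mu_n=\frac1{4\pi V}\sum_{l}\int_{\rho\theta_l\in Q}g(\rho\theta_l)\,|\rho|\,d\rho. \tag{1}$$

Each view carries independent white Gaussian noise of intensity $2VN_0$, with $N_0>0$. The FBP of the data is then

$$r_0=\mathbf Ax+\eta,\qquad A_{ii'}=\int \mathrm e^{\mathrm j\omega\cdot(i-i')}d\mu_n\quad(i,i'\in\Lambda). \tag{2}$$

The noise $\eta$ is Gaussian and independent of $w$. Its covariance is $N_0\int|\omega|\mathrm e^{\mathrm j\omega\cdot(i-i')}d\mu_n$. We call $\mathbf K=\mathbf A-\mathbf P$ the *streak matrix*.

### C. Networks with Feedback

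A *CNN* is a measurable family $F=(F_s)_{s\in\Omega}$ of functions of a finite window of a multichannel image. The values $|F_s(0)|$ and the Lipschitz constants are bounded in $s$. At pixel $i\in\Lambda$, one applies the average of $F_s$ over cell $i$. The window, the number of channels, and the Lipschitz constant are arbitrary but do not depend on $n$. Every stride-free ReLU network defines such a rule.

A *network with $T$ feedback steps* computes

$$h_0=r_0,\qquad h_t=\big(h_{t-1},\,\mathbf A\Psi_t(h_{t-1})\big),\qquad x^\star=\Psi_{T+1}(h_T). \tag{3}$$

Each $\Psi_t$ is a composition of CNNs, and $\mathbf A$ acts on every channel. Direct methods have $T=0$. With the FBP as backprojection and prescribed parameters $\alpha_k$, the RPGD iteration of [1],

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kF\big(x_k+\gamma(r_0-\mathbf Ax_k)\big),$$

is of the form (3). So are its variants with momentum, memory channels, or untied weights.

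### D. Propagation of Streaks

Let $\tau(\omega)=2\nu\,\omega^\perp/|\omega|^2$, where $\omega^\perp=(-\omega_2,\omega_1)$. For a function $b$ on $\Omega\times Q$, define

$$(\mathcal Lb)(s,\omega)=\sum_{k\ne0}b\big(s+k\tau(\omega),\omega\big),\qquad s\in\Omega. \tag{4}$$

The sum collects what leaks into location $s$ at frequency $\omega$. At most $|\omega|/(2\nu)$ of its terms are nonzero, and $\mathcal L$ is bounded on every $L_p$.

**Proposition 1.** *The following statements hold.*

*(i) The norm $\|\mathbf A\|$ is bounded and $\max_{i,i'}|K_{ii'}|\to0$. Moreover, $\mathrm{Cov}(\eta_i,\eta_{i'})-N_0\int|\omega|\mathrm e^{\mathrm j\omega\cdot(i-i')}d\omega\to0$ uniformly on $\Lambda^2$.*

*(ii) For every $m\in L_2(\Omega)$, $\|\mathbf K\bar m\|_n\to0$.*

*(iii) For every $b\in L_2(\Omega\times Q)$,*

$$\mathbf K\,\mathrm{Op}(b)\,\mathbf A\simeq\mathrm{Op}(\mathcal Lb)\,\mathbf A. \tag{5}$$

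We now consider *schemes* built from scalar-valued CNNs $f^1,\dots,f^M$:

$$u^0=x,\quad g^0=r_0,\qquad u^p=f^p(g^0,\dots,g^{p-1}),\quad g^p=\mathbf Ku^p. \tag{6}$$

The *limit model* of (6) consists, at each location $s$, of the stationary fields

$$U^0=X,\quad G^0=X+Z^0,\qquad U^p=f_s^p(G^0,\dots,G^{p-1}),\quad G^p=Z^p.$$

The $Z^p$ are centered, jointly Gaussian, and independent of $w$, with

$$S_{Z^p,Z^q}=\mathcal LS_{U^p,U^q}+N_0|\omega|\,1_{p=q=0}. \tag{7}$$

This defines the model recursively in $p$, because $\mathcal L$ preserves positive semidefiniteness. The scheme is *orthogonal* if, for almost every $s$, each $U^p$ is uncorrelated with $Z^0,\dots,Z^{p-1}$ at all lags.

**Theorem 1.** *Every orthogonal scheme has the following properties.*

*(i) For each composition $\Psi$ of CNNs, as functions of $s$,*

$$\mathbb E\,|\Psi(x,g^0,\dots,g^M)_{i(s)}|^2\longrightarrow\mathbb E\,|\Psi_s(X,G^0,\dots,G^M)_0|^2\quad\text{in }L_1(\Omega).$$

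*(ii) Let $m^p(s)=\mathbb EU_0^p$. For each $\varepsilon>0$, there is a centered image $\tilde u^p$ whose covariance matrix has bounded norm and such that $\limsup_n\|u^p-\bar m^p-\tilde u^p\|_n\le\varepsilon$.*

To a CNN, the streaks thus look like Gaussian noise independent of the image, even though the angles are deterministic.

We will repeatedly use the following fact.

**(F)** Let $(Z,\zeta)$ be jointly Gaussian and independent of $w$. A function of $(w,Z)$ that is uncorrelated with $Z$ is also uncorrelated with $\zeta$.

Indeed, $\zeta$ is a linear function of $Z$ plus a variable independent of $(w,Z)$.

Fact (F) lets us make any CNN orthogonal. Regress $F_s(G)_0$ on the Gaussian noise variables in its window, and take the coefficients of least norm. By Gaussian integration by parts, their norm is at most the Lipschitz constant of $F$. They equal the expected gradient when the noise is nondegenerate. We call the resulting finite filter $J$ the *mean Jacobian*. By (F), the field $F_s(G)-J*G$ is uncorrelated with the noise.

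## III. Feedback with Guaranteed Optimality

Let $\sigma>0$ be an integrable spectrum on $\Omega\times Q$. At each location, let $R=X+Z$, where $Z$ is independent centered Gaussian noise with spectrum $\sigma(s,\cdot)$. Let $X^\star=\mathbb E[X\mid R]$ be the ideal denoiser, and set

$$e[\sigma]=S_{X-X^\star},\qquad v[\sigma]=\frac{e[\sigma]\,\sigma}{\sigma-e[\sigma]}. \tag{8}$$

**Proposition 2.** *The following statements hold almost everywhere.*

*(i) We have $e[\sigma]\le S_X\sigma/(S_X+\sigma)<\sigma$ and $v[\sigma]\le S_X$.*

*(ii) Let $Y$ be a shift-covariant function of $R$ and of a field independent of $(X,Z)$. Then $S_{X-Y}\ge e[\sigma]$. If $Y$ is uncorrelated with $Z$, then $S_{X-Y}\ge v[\sigma]$.*

*(iii) Let $J^\star=e[\sigma]/\sigma$. The projection of $X^\star$ onto the span of $Z$ is $J^\star*Z$. The field $Y^\star=(1-J^\star)^{-1}*(X^\star-J^\star*R)$ is uncorrelated with $Z$, and $S_{X-Y^\star}=v[\sigma]$.*

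*(iv) If $\sigma\le\sigma'$, then $v[\sigma]\le v[\sigma']$.*

Our recursion alternates between this denoising problem and the streak geometry:

$$\sigma_0=N_0|\omega|+\mathcal LS_X,\qquad\sigma_{t+1}=N_0|\omega|+\mathcal L\,v[\sigma_t],\qquad\mathcal E_T=\int_\Omega\!\int_Qe[\sigma_T]\,d\omega\,ds. \tag{9}$$

Algorithm 1 realizes it. The first line of the loop replaces the relaxation of RPGD, and the second is a gradient step of unit length.

> **Algorithm 1** Corrected projected gradient descent
>
> **Input:** the FBP $r_0$, CNNs $F_0,\dots,F_T$, their mean Jacobians $J_t$ in the limit model, and bounded finite filters $W_t$. All may depend on $s$.
>
> **Output:** the reconstruction $x^\star$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\qquad u_{t+1}=W_t*\big(F_t(r_t)-J_t*r_t\big)$
>
> $\qquad r_{t+1}=u_{t+1}+(r_0-\mathbf Au_{t+1})$
>
> **end for**
>
> $x^\star=F_T(r_T)$

**Theorem 2.** *Fix an image model as in Section II-B, together with $\nu>0$, $N_0>0$, and $T\ge0$.*

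*(i) Every network with $T$ feedback steps satisfies*

$$\liminf_{n\to\infty}\|x^\star-x\|_n^2\ge\mathcal E_T.$$

*(ii) For every $\varepsilon>0$, there are CNNs $F_t$ and filters $W_t$ for which Algorithm 1 satisfies*

$$\lim_{n\to\infty}\|x^\star-x\|_n^2\le\mathcal E_T+\varepsilon.$$

The value of $T$ feedback steps is therefore exactly $\mathcal E_0-\mathcal E_T$. It is zero for Gaussian textures, for which $v[\sigma]=S_X$. Any gain is due to non-Gaussian structure.

The proof also prescribes the training. It suffices that $F_t$ approximate the ideal denoiser for synthetic Gaussian noise of spectrum $\sigma_t$. In the limit, end-to-end training, memory, and additional feedback channels bring no further gain.

For $T=0$, the lower bound also covers strided networks such as a U-net of fixed depth. Such a network applies a different CNN on each residue class of pixels, and Theorem 1(i) holds on every class.

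## IV. Number of Views

We call $\Delta(\omega)$ a *denoising profile* if $e[\lambda]\le\lambda\,\Delta(\omega)$ for every constant $\lambda>0$. By Proposition 2(ii), any family of white-noise denoisers whose error spectra obey this bound certifies it.

**Theorem 3.** *Let $S_X$ be bounded and let $\Delta$ be a denoising profile. If $\kappa=\nu^{-1}\sup_{\omega\in Q}|\omega|\Delta(\omega)<1$, then*

$$\mathcal E_T\le\frac{2\|S_X\|_\infty}{\nu}\,\kappa^T+\frac{4N_0}{1-\kappa}. \tag{10}$$

Thus, slightly more than $n\sup_\omega|\omega|\Delta(\omega)$ views give geometric convergence to the noise level. The set of images need not be convex, and the denoiser need not be non-expansive.

To describe the limits of direct methods, we use a random union of subspaces. Let $X=\mathbf D\xi$ at every location. Here, $\xi$ is standard white Gaussian noise, and $\mathbf D$ is an orthogonal projector on $\ell_2(\mathbb Z^2)$ that is a shift-covariant function of an independent i.i.d. field. The number of degrees of freedom per pixel is $d=\mathbb ED_{00}$.

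**Theorem 4.** *In this model, suppose that $S_X>0$ almost everywhere. If $\nu<\frac12\sqrt{\pi d}$, then $\inf_{N_0>0}\mathcal E_0>0$.*

**Corollary 1.** *Let the pixels be independent, each being standard Gaussian with probability $d$ and zero otherwise.*

*(i) If $\nu\ge9d\log(\mathrm e/d)$, then feedback recovers the image: $\lim_{N_0\to0}\lim_{T\to\infty}\mathcal E_T=0$.*

*(ii) If $\nu<\frac12\sqrt{\pi d}$, then the asymptotic error of every direct CNN exceeds a positive constant that depends neither on the CNN nor on $N_0$.*

*(iii) If $\nu\le d/9$, then the conclusion of (ii) holds for every estimator based on the sinogram.*

For small $d$, the ranges in (i) and (ii) overlap. Throughout the overlap, no width, depth, or amount of training data compensates for the absence of feedback.

## V. Conclusion

The recursion (9) gives the exact limit of convolutional reconstruction from equispaced sparse views, and a corrected projected gradient descent attains it. This confirms the thesis of [1] in a quantitative form. For sparse images, feedback lowers the required ratio $V/n$ from at least order $\sqrt d$ to order $d\log(\mathrm e/d)$.

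The results concern expected errors in parallel-beam geometry, with $T$ and the receptive fields fixed as $n$ grows. They do not cover strided networks when $T\ge1$, and they give no rate in $n$.

## Appendix

### A. Proof of Theorem 2

We first prove (ii). We then prove (i) for orthogonal schemes, and finally reduce every network to such a scheme.

*Step 1: Achievability.* Algorithm 1 is a scheme (6), with $r_t=g^0-g^t$ for $t\ge1$. It is orthogonal by the choice of $J_t$ and by (F). In the limit model, $r_0$ becomes $X$ plus Gaussian noise of spectrum $\sigma_0$. For $t\ge1$, the noise in $r_t$ is $Z^0-Z^t$, whose spectrum is $N_0|\omega|+\mathcal LS_{X-U^t}$.

Fix $\sigma\ge N_0|\omega|$ and let $R=X+Z$ as in Section III. We claim that the fields $W*(F(R)-J*R)$ approximate $Y^\star$ in $L_2(ds\,d\mathbb P)$, up to their means.

Lipschitz functions of finite windows are dense, so there are CNNs $F^k$ with $F^k(R)\to X^\star$. Projection onto the span of $Z$ gives $\iint|J^k-J^\star|^2\sigma\to0$. On the set $\mathcal B=\{S_X\le\lambda\sigma\}$, we have $S_R\le(1+\lambda)\sigma$ and $(1-J^\star)^{-1}\le1+\lambda$. With $W=1_{\mathcal B}/(1-J^\star)$, it follows that

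$$W*(F^k(R)-J^k*R)\to1_{\mathcal B}*Y^\star.$$

The right-hand side tends to $Y^\star$ as $\lambda\to\infty$. For fixed $k$ and $\lambda$, dominated convergence lets us replace $W$ with a Fejér mean, which is a finite filter. This proves the claim.

Next, fix $(F,W)$ and let $\sigma'\to\sigma$ in $L_1$, with $\sigma'\ge N_0|\omega|$. Generate both noises from one white noise, using the filters $\sqrt{\sigma'}$ and $\sqrt\sigma$. The noises then converge in $L_2$. Their window covariances are uniformly positive definite, so the mean Jacobians converge boundedly in measure. The output therefore converges in $L_2$.

By induction on $t$, the noise spectrum of $r_t$ can be made arbitrarily close to $\sigma_t$ in $L_1$. We take $F_T$ close to the ideal denoiser for $\sigma_T$ and apply Theorem 1(i). This proves (ii).

*Step 2: Orthogonal schemes.* A *$T$-round scheme* is an orthogonal scheme whose channels are grouped into rounds $0,\dots,T$. Round $0$ is $g^0$, and each $f^p$ reads only earlier rounds.

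Set $v_0=S_X$ and $v_{t+1}=v[\sigma_t]$, and let $S_U$ and $S_Z$ be the spectral matrices. We prove by induction that, almost everywhere,

$$\beta S_U\beta^*\ge v_t \tag{11}$$

for every complex row vector $\beta$ with $\beta_0=1$ that is supported on rounds at most $t$. For $t=0$ this is trivial.

Assume (11). Applying $\mathcal L$ and using (7) gives $\beta S_Z\beta^*\ge\sigma_t$. Project $Z^0$ onto the closed span of the other noise channels of rounds at most $t$. The residual is independent of those channels, and its spectrum is $\min_\beta\beta S_Z\beta^*\ge\sigma_t$. On an enlarged probability space, it is thus the sum of two independent Gaussian fields, one of which, called $Z$, has spectrum $\sigma_t$.

It follows that all channels of rounds at most $t$ are functions of $X+Z$ and of noise independent of $(w,Z)$. By Proposition 2(ii), any CNN of these channels has error at least $\mathcal E_t$ in the limit model.

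Now let $\beta$ be supported on rounds at most $t+1$, with $\beta_0=1$. Regard $\beta_p$ as the real filter whose response is $\beta_p$ for $\omega_1>0$ and its conjugate for $\omega_1<0$. The field $Y=-\sum_{p\ge1}\beta_p*U^p$ is a function of the channels of rounds at most $t$. By (F), it is uncorrelated with $Z$. Proposition 2(ii) then gives $S_{X-Y}\ge v_{t+1}$. Taking a countable dense set of vectors $\beta$ proves (11) for $t+1$.

By Theorem 1(i), every $T$-round scheme and every CNN $\Psi$ therefore satisfy $\lim\|\Psi(g)-x\|_n^2\ge\mathcal E_T$.

*Step 3: Reduction.* Call an image $h$ *$t$-representable* if, for every $\varepsilon>0$, some $t$-round scheme and some CNN $\Psi$ satisfy $\limsup\|h-\Psi(g)\|_n\le\varepsilon$. The images $r_0$ and $\bar m$ are $0$-representable.

By (F), two schemes can be merged into one. By Theorem 1(i), a composition of CNNs differs by $o(1)$ from the CNN with the composed rule. Hence, a CNN of $t$-representable images is $t$-representable.

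We show that $\mathbf Kh$ is $t$-representable whenever $h$ is $(t-1)$-representable. Since $\|\mathbf K\|$ is bounded, we may assume that $h=\Psi(g)$. Removing the mean Jacobian gives $h=f(g)+\sum_p\mathbf P\,\mathrm{Op}(J^p)g^p$, where $f$ is orthogonal. Let

$$y^0=g^0=\mathbf Au^0+\eta,\qquad y^p=g^p+u^p=\mathbf Au^p\quad(p\ge1).$$

These images are $(t-1)$-representable, and

$$\mathbf Kh=\mathbf Kf(g)-\sum_{p\ge1}\mathbf K\,\mathrm{Op}(J^p)u^p+\sum_{p\ge0}\mathbf K\,\mathrm{Op}(J^p)y^p. \tag{12}$$

The CNNs $f$ and $J^p*f^p$ are orthogonal. Up to $o(1)$, the first two terms are therefore made of admissible channels of round $t$. It remains to show that the last sum contains nothing new.

Fix $p$ and $\delta>0$. Mollify $\mathcal LJ^p$ in $s$ and take a Fejér mean in $\omega$. This gives a smooth finite filter $b$ with $\|b\|_\infty\le\|\mathcal LJ^p\|_\infty$ and $\|b-\mathcal LJ^p\|_2\le\delta$.

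We have $\limsup\|\mathrm{Op}(b)\|\le2\|b\|_\infty$. Indeed, on each square of a tiling with side $\lceil\sqrt n\rceil$, this operator is within $o(1)$ of a convolution, and each pixel is read by at most four squares.

Let $\mathbf M=\mathbf K\,\mathrm{Op}(J^p)-\mathbf P\,\mathrm{Op}(b)$. Then $\limsup\|\mathbf M\|\le C$ independently of $\delta$, and (5) gives $\limsup[\![\mathbf{MA}]\!]\le\delta$. By Theorem 1(ii),

$$\limsup\|\mathbf{MA}(u^p-\bar m^p)\|_n\le C\varepsilon+C_\varepsilon\delta .$$

Since $\mathrm{Cov}(\eta)\preceq C\mathbf A$, we also have

$$\limsup\|\mathbf M\eta\|_n^2\le C\limsup n^{-2}\,\mathrm{tr}(\mathbf{MAM}^*)\le C\delta.$$

Finally, Proposition 1(ii) gives $\mathbf A\bar m^p=\bar m^p+o(1)$. It also gives $\mathbf K\,\mathrm{Op}(J^p)\bar m^p=o(1)$, because $\mathbf P\,\mathrm{Op}(J^p)\bar m^p$ is within $o(1)$ of the cell averages of $J^p(s,0)m^p(s)$.

Choosing first $\varepsilon$ and then $\delta$ small, we find that $\mathbf K\,\mathrm{Op}(J^p)y^p$ is arbitrarily close to $\mathbf P\,\mathrm{Op}(b)(y^p-\bar m^p)$. It is thus $(t-1)$-representable, and $\mathbf Kh$ is $t$-representable.

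Since $\mathbf Ah=h+\mathbf Kh$, the output of (3) is $T$-representable. Step 2 now proves (i). ∎

## Supplementary Material

### A. Proof of Proposition 1

*Norm.* A disk of radius $1/n$ at distance $\rho\ge2/n$ from the origin meets at most $C/\rho$ of the $V$ lines. Each line contributes at most $C\rho/(nV)$ to its mass. The disk thus has $\mu_n$-mass at most $C/n^2$, and the same is true near the origin.

Let $\psi\in C_c^\infty(\mathbb R^2)$ equal one on $\Omega$. An image satisfies $u=\psi(\cdot/n)u$. Hence, $\hat u$ is the periodic convolution of $\hat u$ with a kernel bounded on $Q$ by $Cn^2(1+n|\omega|)^{-3}$. The Cauchy–Schwarz inequality gives

$$\langle u,\mathbf Au\rangle=\int|\hat u|^2d\mu_n\le C\|u\|_2^2 .$$

*Expansion.* Let $\phi(\omega)=\arg\omega$ on $Q$, extended periodically. Let $\boldsymbol\Phi$ be the unitary convolution with response $\mathrm e^{2\mathrm jV\phi}$, and let $k_0=\lceil5/\nu\rceil$. We claim that

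$$\mathbf A-\sum_{|k|\le k_0}\mathbf P\boldsymbol\Phi^k\mathbf P\to0, \tag{13}$$

both in $[\![\cdot]\!]$ and uniformly over entries.

Insert in (2) a smooth cutoff $0\le\chi\le1$ that vanishes near $0$ and near $\partial Q$. This changes each entry by at most $\int(1-\chi)d\mu_n$. By the dual of the norm bound, it changes each row by at most $C\int(1-\chi)^2d\mu_n$ in squared $\ell_2$ norm. Since $\mu_n\to d\omega$ weakly, both changes can be made arbitrarily small. The same holds when $\chi$ is inserted in the response of $\boldsymbol\Phi^k$.

With the cutoff, Poisson summation in the angle gives

$$\int\chi\,\mathrm e^{\mathrm j\omega\cdot a}d\mu_n=\sum_{k\in\mathbb Z}\int\chi\,\mathrm e^{2\mathrm jkV\phi+\mathrm j\omega\cdot a}d\omega .$$

For $|a|\le n$, $|k|>k_0$, and large $n$, the angular derivative of the phase has modulus at least $|k|V$. Its higher derivatives are $O(n)$. Two integrations by parts bound the $k$th term by $C_\chi(kV)^{-2}$. The tail is thus $O(n^{-2})$ per entry, which proves (13).

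*Entries.* For every $\zeta\in\mathbb R^2$ and almost every $\omega$,

$$2V\big(\phi(\omega+\zeta/n)-\phi(\omega)\big)\to\tau(\omega)\cdot\zeta. \tag{14}$$

Let $\varphi_k$ be the kernel of $\boldsymbol\Phi^k$, with $k\neq0$. By Parseval's identity and (14),

$$\sum_a|\varphi_k(a)|^2\mathrm e^{-\mathrm j\zeta\cdot a/n}\to\int\mathrm e^{\mathrm jk\tau(\omega)\cdot\zeta}d\omega .$$

By Lévy's theorem, the probability measures with masses $|\varphi_k(a)|^2$ at $-a/n$ converge to the law of $k\tau(\omega)$. That law has no atoms, so $\max_a|\varphi_k(a)|\to0$. Together with (13), this gives $\max|K_{ii'}|\to0$.

The same expansion holds with the additional amplitude $|\omega|$. Approximating $|\omega|$ by trigonometric polynomials shows that its terms with $k\ne0$ also vanish uniformly. This proves (i).

*Slowly varying images.* By density, it suffices to treat $u_i=m(i/n)$ with $m\in C_c^\infty(\Omega)$. Then $\hat u(\omega)=n^2\hat m(n\omega)+o(1)$ uniformly on $Q$. Up to $o(1)$, the value $(\mathbf Au)_i$ is an angular Riemann sum for the Fourier inversion formula of $m$ at $i/n$. These sums converge uniformly, which proves (ii).

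*Commutation.* Call $b$ *simple* if it is a finite sum of terms $c(s)\mathrm e^{-\mathrm j\omega\cdot a}$ with $c\in C_c^\infty$. Simple symbols are dense in $L_2$ and give bounded operators. The following two rules are clear for simple $b$ and extend by density:

- $\mathbf P\,\mathrm{Op}(b)\simeq\mathrm{Op}(b)\mathbf P\simeq\mathrm{Op}(1_\Omega b)$.
- If $\mathbf B\simeq0$ has bounded norm, then $\mathbf B\,\mathrm{Op}(b)\simeq0\simeq\mathrm{Op}(b)\mathbf B$.

With $b^{(k)}(s,\omega)=b(s+k\tau(\omega),\omega)$, we claim that

$$\mathbf P\boldsymbol\Phi^k\,\mathrm{Op}(b)\simeq\mathbf P\,\mathrm{Op}(b^{(k)})\,\boldsymbol\Phi^k. \tag{15}$$

Shifts commute with $\boldsymbol\Phi$, so it suffices to consider multiplication by $c(i/n)$, where $c(s)=\int\tilde c(\zeta)\mathrm e^{\mathrm j\zeta\cdot s}d\zeta$. Row $i$ of its conjugate by $\boldsymbol\Phi^k$ is the filter with response

$$\int\tilde c(\zeta)\,\mathrm e^{\mathrm j\zeta\cdot i/n}\,\mathrm e^{2\mathrm jkV(\phi(\omega+\zeta/n)-\phi(\omega))}d\zeta .$$

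This response is bounded. By (14), for almost every $\omega$ it equals $c(i/n+k\tau(\omega))+o(1)$ uniformly in $i$. Dominated convergence proves (15).

Taking $b=1_\Omega$ in (15) shows that $\mathbf P\boldsymbol\Phi^k\mathbf P\simeq0$ for $|k|>k_0$. For $b$ supported in $\Omega\times Q$, we sum over $0<|k|\le k_0$ and $|l|\le2k_0$ and obtain

$$\mathbf K\,\mathrm{Op}(b)\mathbf A\simeq\sum_{k,l}\mathbf P\boldsymbol\Phi^k\mathrm{Op}(b)\boldsymbol\Phi^l\mathbf P\simeq\sum_k\mathrm{Op}(1_\Omega b^{(k)})\sum_l\mathbf P\boldsymbol\Phi^{k+l}\mathbf P\simeq\mathrm{Op}(\mathcal Lb)\mathbf A .$$

This proves (iii). ∎

### B. A Lemma on Gaussian Polynomials

This lemma extracts from the image the randomness that the scanner lacks.

Let $\mathfrak H$ be the Gaussian Hilbert space spanned by $w$ and $\eta$. For $f\in\mathfrak H^{\otimes p}$, let $I(f)$ be its multiple Wiener integral. We call the $p$ tensor factors *legs*. We use three standard facts [21].

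- The product $I(f)I(f')$ is the sum, over all partial matchings between the legs of $f$ and those of $f'$, of the integrals of the contracted tensors.
- Its expectation is the sum over complete matchings.
- The $L_2$ and $L_q$ norms, $q<\infty$, are equivalent on Gaussian polynomials of bounded degree.

A partition $(L,R)$ of the legs turns $f$ into an operator $f^{L|R}:\mathfrak H^{\otimes R}\to\mathfrak H^{\otimes L}$. A field $I(f_i)$ of fixed order $p\ge1$ is *tame* if

$$\Big\|\sum_i(f_i^{L|R})^*f_i^{L|R}\Big\|\le C\qquad\text{whenever }R\ne\emptyset .$$

Exchanging $L$ and $R$ gives the same bound on $\sum_if_i^{L|R}(f_i^{L|R})^*$ whenever $L\ne\emptyset$. The case $L=\emptyset$ of the definition bounds $\|f_i\|$ and the norm of the covariance matrix. A matrix of bounded norm acting on the index $i$ preserves tameness.

A tame field is *spread* if $\sup_i\|f_i^{L|R}\|\to0$ whenever $L$ and $R$ are both nonempty. Tame fields of order one, such as $w$ and $\eta$, are spread. The *Wick product* is $I(f)\diamond I(f')=I(f\otimes f')$, taken pixel by pixel.

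**Lemma 1.** *Let $h$ and $h'$ be Wick products of at least two tame fields each.*

*(i) The field $h$ is tame and $\mathbf Kh$ is spread.*

*(ii) The rows of $\mathrm{Cov}(h,h')$ are bounded in $\ell_1$.*

*(iii) Let $\xi_1,\dots,\xi_k$ be values of spread fields at arbitrary pixels. Then $\xi_1\diamond\dots\diamond\xi_k$ differs by $o(1)$ in $L_2$ from the Hermite (Wick) polynomial in $\xi_1,\dots,\xi_k$ associated with their covariance. Their joint moments differ by $o(1)$ from those of a centered Gaussian vector with that covariance. Both estimates are uniform in the pixels.*

*Proof.* (i) By induction, it suffices to treat two factors. A partition of the legs represents the kernel of $h_i$ as $M_i\otimes N_i$. Suppose that $R$ contains a leg of the first factor, say. Then

$$\sum_iM_i^*M_i\otimes N_i^*N_i\preceq C\sum_iM_i^*M_i\otimes\mathrm{Id},$$

so $h$ is tame.

If $L$ and $R$ are both nonempty, we can order the factors so that the first has a leg in $L$ and the second has a leg in $R$. Write $M_i\otimes N_i=(M_i\otimes\mathrm{Id})(\mathrm{Id}\otimes N_i)$. The operator Cauchy–Schwarz inequality gives

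$$\Big\|\sum_ic_iM_i\otimes N_i\Big\|\le\|c\|_\infty\Big\|\sum_iM_iM_i^*\Big\|^{1/2}\Big\|\sum_iN_i^*N_i\Big\|^{1/2}\le C\|c\|_\infty. \tag{16}$$

Taking for $c$ a row of $\mathbf K$ and using Proposition 1(i) shows that $\mathbf Kh$ is spread.

(ii) For $\|c\|_\infty\le1$, the quantity $\sum_{i'}c_{i'}\mathbb E[h_ih'_{i'}]$ is a finite sum over complete matchings. Each term pairs the kernel of $\sum_{i'}c_{i'}h'_{i'}$ with a bounded tensor that has rank one across some nontrivial partition. By (16), each term is bounded.

(iii) Expand the ordinary product $\xi_1\cdot(\xi_2\diamond\dots\diamond\xi_k)$ over matchings. The empty matching gives $\xi_1\diamond\dots\diamond\xi_k$. The complete matchings between $\xi_1$ and a single $\xi_q$ give $\mathbb E[\xi_1\xi_q]$ times the Wick product of the remaining variables.

In any other matching, $\xi_1$ and some $\xi_q$ are contracted along a nonempty set of legs that is a proper subset for one of them. This contraction has norm $o(1)$, because both fields are spread. The remaining contractions are bounded by the Cauchy–Schwarz inequality.

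The Wick products thus satisfy, up to $o(1)$, the recursion that defines the Hermite polynomials. The first assertion follows by induction and equivalence of norms. In particular, nonconstant Hermite polynomials have mean $o(1)$. Expanding monomials in them proves the second assertion. ∎

### C. Proof of Theorem 1

Say that $\mathbf B$ has the *local symbol* $b$ if

$$\sup_a|B_{i(s),\,i(s)-a}-\check b(s,a)|\to0\quad\text{in measure on }\Omega .$$

This is implied by $\mathbf B\simeq\mathrm{Op}(b)$. The converse holds for matrices on $\Lambda$ whose rows are bounded in $\ell_1$, by Fatou's lemma and the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

By (5),

$$\mathbf K\,\mathrm{Op}(b)\mathbf K\simeq\mathrm{Op}(\mathcal Lb)+\mathrm{Op}(\mathcal Lb)\mathbf K-\mathbf K\,\mathrm{Op}(b). \tag{17}$$

The last two terms have local symbol zero, by Proposition 1(i) and approximation with simple symbols. Hence, $\mathbf K\,\mathrm{Op}(b)\mathbf K$ has local symbol $\mathcal Lb$.

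Call an image *regular* if it is a finite sum of terms $\bar c_iw_{i-a}$ and $\bar c_ih_i$, where $c$ is a bounded function and $h$ is a Wick product of at least two spread fields. Regular images are centered, have covariance matrices of bounded norm, and are uncorrelated with $\eta$. We prove the following statement by induction on $M$. It contains part (ii) of the theorem.

**(H$_M$)** For every $\varepsilon>0$, there are regular images $\tilde u^0,\dots,\tilde u^M$ and a spectral matrix $\tilde S$ such that

$$\limsup\|u^p-\bar m^p-\tilde u^p\|_n\le\varepsilon,\qquad\mathrm{Cov}(\tilde u^p,\tilde u^q)\simeq\mathrm{Op}(\tilde S_{pq}),\qquad\|\tilde S-S_U\|_1\le\varepsilon .$$

The statement (H$_{-1}$) is empty. Assume (H$_M$), and write $o_\varepsilon$ for quantities whose upper limit in $n$ tends to zero with $\varepsilon$.

*Step 1: (H$_M$) implies part (i) for the channels up to $M$.* Approximate $X$ within $\varepsilon$ in $L_2(ds\,d\mathbb P)$ by a polynomial $\tilde X$ in a finite window of $w$, with bounded coefficients. By Jensen's inequality, the corresponding image satisfies $\|\tilde x-x\|_n\le\varepsilon$. Set

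$$\tilde z^p=\mathbf K\tilde u^p+1_{p=0}\,\eta,\qquad\tilde g^p=\tilde z^p+1_{p=0}\,\tilde x .$$

Proposition 1 gives $\|g^p-\tilde g^p\|_n=o_\varepsilon$.

By Lemma 1(i), each $\tilde z^p$ is a finite sum of spread fields. By (17) and Proposition 1(i), the matrix $\mathrm{Cov}(\tilde z^p,\tilde z^q)$ has the local symbol

$$\tilde\Sigma_{pq}=\mathcal L\tilde S_{pq}+N_0|\omega|1_{p=q=0}.$$

The matrix $\mathrm{Cov}(\tilde z^p,w)$ is $\mathbf K$ times a banded matrix, so its entries vanish uniformly. Let $\tilde Z$ be Gaussian with spectral matrix $\tilde\Sigma$ and independent of $w$, and let $\tilde G^p=\tilde Z^p+1_{p=0}\tilde X$.

Every subsequence has a further subsequence along which these covariances converge for almost every $s$. By Lemma 1(iii), every finite window of $(w,\tilde z)$ around $i(s)$ then converges in law to that of $(w,\tilde Z)$, with uniformly bounded moments. By Lebesgue's differentiation theorem and the Lipschitz bound, the cell averages of a CNN converge locally uniformly to its rule at $s$. Dominated convergence proves (i) for $(\tilde x,\tilde g)$, with limit $(\tilde X,\tilde G)$.

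To remove the tildes, use one vector-valued white noise $\xi$ and set $Z=S_Z^{1/2}*\xi$ and $\tilde Z=\tilde\Sigma^{1/2}*\xi$. The Powers–Størmer inequality [22] states that

$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm F}^2\le\mathrm{tr}\,|\Sigma-\Sigma'|$$

for positive semidefinite matrices. Hence, $\tilde Z$ is $o_\varepsilon$-close to $Z$ in $L_2(ds\,d\mathbb P)$. Since CNNs are Lipschitz, letting $\varepsilon\to0$ proves (i).

*Step 2: (H$_M$) implies (H$_{M+1}$).* Let $Y^0=\tilde X$, and let $Y^p=f_s^p(\tilde G)$ for $1\le p\le M+1$. Each $Y^p$ is $o_\varepsilon$-close to $U^p$ and depends on a finite window of $(w,\tilde Z)$. Expand it in Hermite polynomials.

By orthogonality and (F), $U^p$ is uncorrelated with $\xi$. The part of $Y^p$ that is linear in $\tilde Z$ therefore has norm $o_\varepsilon$. Delete this part and the constant term, and truncate the degree. Then set the coefficients to zero on a small set of locations so that they become bounded. The resulting polynomial $\tilde U^p$ is $o_\varepsilon$-close to $U^p-m^p$. In particular, $\|S_{\tilde U}-S_U\|_1=o_\varepsilon$.

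In $\tilde U^p$, substitute $\tilde z$ for $\tilde Z$, Wick products for Hermite polynomials, and cell averages for the coefficients. By multilinearity, this gives a regular image $\tilde u^p_{\rm new}$. Lemma 1(iii) and the convergence in law from Step 1 give

$$\|u^p-\bar m^p-\tilde u^p_{\rm new}\|_n=o_\varepsilon .$$

It remains to compute the covariances. Apply Lemma 1(iii) to the two windows around $i$ and $i-a$. Uniformly in $i$ and $a$, the covariance of the new images is given up to $o(1)$ by the Gaussian formula. That formula is a sum of products of covariances between the two windows.

At $i=i(s)$, each factor converges in measure, uniformly in $a$, to a sequence that vanishes as $|a|\to\infty$. The coefficients are bounded and converge for each fixed $a$. Hence, $\mathrm{Cov}(\tilde u^p_{\rm new},\tilde u^q_{\rm new})$ has local symbol $S_{\tilde U^p,\tilde U^q}$.

The rows of this matrix are bounded in $\ell_1$. Indeed, the terms linear in $w$ give a banded matrix and are orthogonal to the Wick products, which are covered by Lemma 1(ii). The matrix is therefore $\simeq\mathrm{Op}(S_{\tilde U^p,\tilde U^q})$, which proves (H$_{M+1}$). ∎

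### D. Proof of Proposition 2

In (ii), the field $X-X^\star$ is uncorrelated at all lags with $X^\star-Y$. Hence, $S_{X-Y}=e[\sigma]+S_{X^\star-Y}\ge e[\sigma]$.

Suppose that $Y$ is uncorrelated with $Z$, and let $S=S_{X-Y}$. The estimator $Y+\frac S{S+\sigma}*(R-Y)$ has error spectrum $S\sigma/(S+\sigma)$, which must be at least $e[\sigma]$. This inequality rearranges to $S\ge v[\sigma]$. The choice $Y=0$ proves (i).

For (iii), the error $X^\star-X$ is uncorrelated with $R$ and with $X^\star$. Since $Z=R-X$,

$$S_{X^\star,Z}=S_{X^\star-X,\,R-X}=S_{X^\star-X}=e[\sigma].$$

This identifies the projection. The field $Y^\star-X=(1-J^\star)^{-1}*(X^\star-X-J^\star*Z)$ is uncorrelated with $Z$. Writing $e=e[\sigma]$, its spectrum is $(e-e^2/\sigma)/(1-e/\sigma)^2=v[\sigma]$, which is integrable by (i).

For (iv), write the noise of spectrum $\sigma'$ as $Z$ plus independent noise. By (F), the field $Y^\star$ for $\sigma'$ is uncorrelated with $Z$, and (ii) applies. ∎

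### E. Proof of Theorem 3

Let $\lambda_t=\|\sigma_t\|_\infty$. Since $|\omega|\le\sqrt2\pi$, we have

$$\lambda_0\le\sqrt2\pi N_0+\frac{\pi\|S_X\|_\infty}{\sqrt2\,\nu}.$$

The sum (4) is empty when $|\omega|\le2\nu$. When $|\omega|>2\nu$, we have $\Delta(\omega)\le\kappa\nu/|\omega|<1/2$, and Proposition 2(iv) gives

$$v[\sigma_t]\le v[\lambda_t]\le\frac{\lambda_t\Delta}{1-\Delta}\le\frac{2\nu\kappa\lambda_t}{|\omega|}.$$

The sum has at most $|\omega|/(2\nu)$ nonzero terms, so $\lambda_{t+1}\le\sqrt2\pi N_0+\kappa\lambda_t$. Since $\mathcal E_T\le\frac\pi4\lambda_T$, the bound (10) follows. ∎

### F. Proof of Theorem 4

The disk $\{|\omega|<4\nu\}$ has normalized area $4\nu^2/\pi<d$. We can thus choose $\delta,c>0$ such that

$$\mathcal B=\{\omega\in Q:|\omega|<4\nu/(1-2\delta)\ \text{ or }\ S_X(\omega)<c\}$$

has measure $|\mathcal B|<d$. For $|s|<\delta$ and $\omega\notin\mathcal B$, the point $s+\tau(\omega)$ lies in $\Omega$, so $\sigma_0\ge c$. The observation $X+Z$ can therefore be simulated from $1_{\mathcal B}*X$ and $X+\sqrt c\,\xi'$, where $\xi'$ is independent white noise.

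Let $\boldsymbol\Pi$ be the projector onto the sequences in the range of $\mathbf D$ whose Fourier transform vanishes on $\mathcal B$. Reveal $\mathbf D$ and $(\mathbf D-\boldsymbol\Pi)\xi$ to the estimator. These determine $1_{\mathcal B}*X$. What remains is to estimate $\boldsymbol\Pi\xi$ in white noise of variance $c$. The least error at pixel $0$ is $\frac c{1+c}\Pi_{00}$.

The functional $\mathrm{Tr}\,\mathbf B=\mathbb EB_{00}$ is a normalized trace on the von Neumann algebra of bounded shift-covariant random operators [23, Sec. 5]. For such a trace, the intersection of two projectors satisfies

$$\mathrm{Tr}(\boldsymbol\Pi_1\wedge\boldsymbol\Pi_2)\ge\mathrm{Tr}\,\boldsymbol\Pi_1+\mathrm{Tr}\,\boldsymbol\Pi_2-1 .$$

Hence, $\mathbb E\Pi_{00}\ge d-|\mathcal B|$. For every $N_0$, we conclude that

$$\mathcal E_0\ge\pi\delta^2\,\frac c{1+c}\,(d-|\mathcal B|)>0. \qquad∎$$

### G. Proof of Corollary 1

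(i) In white noise of variance $\lambda$, apply soft thresholding at level $\vartheta\sqrt\lambda$. Its risk is at most $(1+\vartheta^2)\lambda$ at any value, and at most $\mathrm e^{-\vartheta^2/2}\lambda$ at zero [24]. The errors are i.i.d., so their spectrum is flat. The choice $\vartheta^2=2\log(1/d)$ gives the profile $\Delta=2d\log(\mathrm e/d)$. Since $2\sqrt2\pi<9$, Theorem 3 applies.

(ii) Apply Theorem 4 with a diagonal $\mathbf D$ and $S_X=d$, and then Theorem 2(i).

(iii) For $i\in\Lambda$ and $\rho\theta_l\in Q$, we have $|\rho\theta_l\cdot i|\le\pi n/\sqrt2$. Since $\mathrm e\pi/\sqrt2<7$, the Taylor series of $\mathrm e^{-\mathrm j\rho\theta_l\cdot i}$ has an exponentially small remainder after $7n$ terms. The scanner is therefore exponentially small on the common kernel of the $7nV$ moments $\sum_ix_i(\theta_l\cdot i)^k$, $0\le k<7n$.

Reveal the support of $x$, and let $N$ be its size. The problem becomes linear and Gaussian with identity prior covariance. Its information matrix has at least $N-7nV$ eigenvalues that are $o(1)$. The posterior covariance thus has trace at least $(1-o(1))(N-7nV)$.

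Since $n^{-2}\mathbb EN\to\pi d/4$, every estimator has asymptotic error at least $\pi d/4-7\nu$. This is positive when $\nu\le d/9$. ∎

## References

[1] H. Gupta, K. H. Jin, H. Q. Nguyen, M. T. McCann, and M. Unser, "CNN-based projected gradient descent for consistent image reconstruction," arXiv:1709.01809, 2017.

[2] K. H. Jin, M. T. McCann, E. Froustey, and M. Unser, "Deep convolutional neural network for inverse problems in imaging," *IEEE Trans. Image Process.*, 2017.

[3] P. Stefanov, "The Radon transform with finitely many angles," arXiv:2208.05936, 2022.

[4] J. S. Jørgensen and E. Y. Sidky, "How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT," arXiv:1412.6833, 2014.

[5] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, "Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform," arXiv:2302.03577, 2023.

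[6] E. Y. Sidky, I. Lorente, J. G. Brankov, and X. Pan, "Do CNNs solve the CT inverse problem?" arXiv:2005.10755, 2020.

[7] M. Genzel, I. Gühring, J. Macdonald, and M. März, "Near-exact recovery for tomographic inverse problems via deep learning," arXiv:2206.07050, 2022.

[8] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[9] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[10] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[11] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," *Inf. Inference*, 2024.

[13] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

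[14] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

[15] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[16] A. Perelli, M. Lexa, A. Can, and M. E. Davies, "Compressive computed tomography reconstruction through denoising approximate message passing," *SIAM J. Imaging Sci.*, 2020.

[17] C. Millard, A. T. Hess, B. Mailhé, and J. Tanner, "Approximate message passing with a colored aliasing model for variable density Fourier sampled images," *IEEE Open J. Signal Process.*, 2020.

[18] M. H. Nguyen, Q. B. Do, E. Pauwels, and P. Weiss, "An analytic theory of convolutional neural network inverse problems solvers," arXiv:2601.10334, 2026.

[19] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, 2005.

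[20] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[22] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

[23] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, 2007.

[24] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.
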